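# Budgeting exploration to adapt to smoothness in contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-armed contextual bandits on $[0,1]^d$ whose mean rewards are Hölder continuous with an unknown exponent $\beta\le 1$ and satisfy a margin condition with exponent $\alpha$. Gur, Momeni and Wager showed that a learner who does not know $\beta$ cannot always attain the minimax regret, and existing adaptive methods assume extra structure such as self-similarity. Which rates are attainable without it has remained open. We determine them, up to logarithmic factors, throughout the standard range $\alpha\beta\le1$. In every dimension $d\ge2$ adaptation is free: one algorithm, knowing neither exponent, is minimax optimal for all of them. In dimension one there can be a polynomial price, for which we give matching upper and lower bounds. The algorithm borrows the exploration budget that Sentenac, Lee and Szepesvári designed for offline-to-online learning. A pessimistic policy is played by default, and its certified gains pay for optimistic searches at random locations. The same algorithm has regret $\tilde O(\sqrt T)$ against any given logging policy, on every instance.

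## 1 Introduction

In a contextual bandit, a learner observes a customer or a patient, chooses an action, and sees the reward of that action only. Nonparametric models assume merely that similar contexts have similar mean rewards. For Hölder exponent $\beta\le1$, margin exponent $\alpha\le1/\beta$ and dimension $d$, the minimax regret over $T$ rounds is of order
$$T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}$$
(Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). The algorithms attaining this rate take $\beta$ as an input, although it is rarely known.

Removing this input is difficult. A learner who overestimates the smoothness discards an arm on a large region and never sees the small pockets where that arm is best. Gur et al. (2022) turned this into a proof that, for some pairs of exponents, no algorithm is minimax optimal for both. Their result leaves two questions. For which parameters does the obstruction occur? Where it occurs, what is the best attainable regret?

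We answer both, using an idea from a different problem. In offline-to-online learning, Sentenac et al. (2025) reconcile optimism and pessimism through a budget. Pessimistic play earns a guaranteed surplus over a benchmark, and optimistic play is allowed only while the surplus covers it. We use such a budget to decide how much to spend looking for fine structure.

The following heuristic explains why a small initial budget can suffice. Suppose the current policy loses $\rho$ per round on pockets where the gap between the arms is $\Delta$. These pockets cover a fraction $\rho/\Delta$ of the space. Inspecting one location costs regret of about $1/\Delta$. Random inspections therefore find a pocket at a cost of about $1/\rho$, however narrow the pockets are. Repairing one pocket achieves little, but the gain pays for more inspections, and the budget then grows geometrically.

Our main result is that an initial allowance $B$ yields regret
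$$\tilde O\Big(B+T^{1-\frac{\beta(1+\alpha)}{2\beta+d}}+T\,B^{-\frac{\beta+d}{\beta+d-\alpha\beta}}\Big)$$
for all $(\beta,\alpha)$ simultaneously. We also prove that this trade-off cannot be improved. With $B=\sqrt T$, the middle term dominates whenever $d\ge2$. For exponents at most one, the obstruction to adaptation is thus confined to dimension one.

## 2 Related Works

**Adaptation to smoothness.** The closest work is that of Gur et al. (2022). Besides their impossibility result, they give an adaptive algorithm for self-similar rewards. Qian and Yang (2016) and Cai et al. (2024) also adapt under conditions of this kind, which make $\beta$ estimable. We make no such assumption and never estimate $\beta$. To our knowledge, no earlier algorithm is minimax optimal over the full Hölder classes for a range of exponents, and no matching bounds on the price of adaptation were known. Our search routine is a randomly thinned version of the adaptive binning of Perchet and Rigollet (2013).

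For continuum-armed bandits, Locatelli and Carpentier (2018) and Hadiji (2019) showed that adaptation has a polynomial price and identified the attainable rates. We give the contextual counterpart. The answer differs because a narrow peak among the arms can be played in every round, whereas a narrow pocket of contexts is rarely visited.

**Model selection.** Free model selection is impossible for general contextual bandits (Marinov and Zimmert, 2021). Positive results for linear models by Foster et al. (2019) and Cutkosky et al. (2022) use the fact that detecting a poor policy can be cheaper than learning a good one. Our random inspections rest on the same principle.

**Exploration budgets.** From Sentenac et al. (2025) we take the budget-controlled switch between optimism and pessimism, and the practice of measuring regret against both the optimal and the logging policy. Their budget descends from conservative bandits (Wu et al., 2016) and was extended to linear bandits by Chandak et al. (2026). Raising the stakes once a baseline has proved poor also appears in Even-Dar et al. (2008) and Müller et al. (2025). None of these works concerns unknown smoothness.

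## 3 Setting and Notation

There are two arms, $+1$ and $-1$. The triples $(X_t,Y_t(+1),Y_t(-1))$ are i.i.d., with $X_t\sim P$ on $[0,1]^d$, rewards in $[0,1]$, and $\mathbb E[Y_t(a)\mid X_t]=f_a(X_t)$. In round $t\le T$, the learner sees $X_t$, chooses $A_t$ and observes $Y_t(A_t)$.

Write $g=f_{+1}-f_{-1}$. A policy is a measurable map $\pi:[0,1]^d\to\{\pm1\}$, and its loss per round is
$$\rho(\pi)=\mathbb E\big[|g(X)|\,\mathbb 1\{\pi(X)g(X)<0\}\big].$$
The learner is given an arbitrary initial policy $\pi_0$, called the logging policy. The two regrets are
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_af_a(X_t)-f_{A_t}(X_t)\Big),\qquad R^{\log}(t)=\mathbb E\sum_{s\le t}\Big(f_{\pi_0(X_s)}(X_s)-f_{A_s}(X_s)\Big).$$

Fix $L,D,Q\ge1$. For $\beta\in(0,1]$ and $\alpha\ge0$, the class $\Theta(\beta,\alpha)$ consists of the instances such that:

- $|f_a(x)-f_a(y)|\le L\|x-y\|_\infty^\beta$ for both arms;
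- $P(0<|g(X)|\le z)\le Dz^\alpha$ for all $z>0$, which is no restriction when $\alpha=0$;
- $P$ has a density with values in $[1/Q,Q]$.

The classes grow as $\beta$ decreases. Let $\mathcal R_T(\beta,\alpha)$ be the supremum of $R(T)$ over $\Theta(\beta,\alpha)$, and set
$$\kappa=\beta+d-\alpha\beta,\qquad \zeta=\frac{\kappa}{2\beta+d}=1-\frac{\beta(1+\alpha)}{2\beta+d}.$$
We write $\kappa(\beta)$ and $\zeta(\beta)$ when $\beta$ varies. If $\alpha\beta\le d$, then $\beta\le\kappa\le\beta+d$. The margin condition gives
$$\mathbb E\big[|g(X)|\,\mathbb 1\{|g(X)|\le z\}\big]\le Dz^{1+\alpha}.\tag{1}$$

Let $T\ge2$, $J=\lceil\log_2T\rceil$ and $\Lambda=(d+4)J$. A *cell of level* $\ell\in\{0,\dots,J\}$ is a dyadic cube of side $2^{-\ell}$. A *logarithmic factor* is a quantity $CJ^c$, where $C,c$ depend only on $d,\alpha,\beta,L,D,Q$. We write $x\lesssim y$ if $x$ is at most $y$ times a logarithmic factor.

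Let $\xi_t$ be independent uniform signs and put $Z_t=\xi_t(2Y_t(\xi_t)-1)\in[-1,1]$, so that $\mathbb E[Z_t\mid X_t]=g(X_t)$. To *explore* in round $t$ is to play $A_t=\xi_t$, which reveals $Z_t$.

**Lemma 1.** *Fix a set $U$, a function $w$ with values $\pm1$ and an integer $m\ge1$ before a stretch of $n$ rounds. Let $V$ be the number of these rounds with $X_t\in U$. With probability at least $1-4e^{-\Lambda}$:*

*(a) if $V\ge m$, the average of $w(X_t)Z_t$ over the first $m$ such rounds is within $\sqrt{2\Lambda/m}$ of $\mathbb E[w(X)g(X)\mid X\in U]$;*

*(b) if $V\ge16\Lambda$, then $V\le2nP(U)$;*

*(c) if $nP(U)\ge16\Lambda$, then $V\ge nP(U)/2$.*

*Proof*: Part (a) is Hoeffding's inequality. Parts (b) and (c) are the multiplicative Chernoff bounds. $\square$

## 4 Spot-Check and Reinvest (SCR) Algorithm

It helps to see first why a fixed amount of exploration fails. Searching everywhere at a fine scale is too costly when the rewards are smooth. Searching only a few locations is cheap, but repairs too little when they are rough. SCR starts with a few locations and lets the results decide whether to expand.

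The algorithm maintains a pessimistic policy $\pi$, which changes only when a lower confidence bound certifies an improvement. Time is divided into *epochs*, indexed by $n=1,2,4,\dots$. An epoch consists of $J^8$ *trials*, and a trial consists of $J+3$ *phases* of $n$ rounds each. Each trial reports a certified gain $G\ge0$ in reward per round. The budget of a trial is
$$b=B+n\cdot(\text{sum of the gains reported earlier in the epoch}).\tag{2}$$

Spending must be measured without knowing $\beta$ or $\alpha$. For a cell $C$, let $N_C$ count the exploration rounds of the current trial with $X_t\in C$, and let $S_C$ be the sum of their $Z_t$. For one extra index $\star$, let $N_\star$ count all exploration rounds of the trial, and let $S_\star$ be the sum of their $\pi(X_t)Z_t$. The *meter* is
$$M=\sum_C M_C,\qquad M_C=\Big(|S_C|-\sqrt{2\Lambda N_C}\Big)_+,\tag{3}$$
where the sum runs over $\star$ and the cells of all levels. The meter charges only for gaps that are statistically visible at some scale. We will show that what it misses is at most of the order of the minimax regret.

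To *test* a set with $m$ samples during a phase is to explore at the first $m$ contexts that fall in it. The test is *complete* if at least $m$ contexts do. In every round where it does not explore, the algorithm plays $\pi(X_t)$.

> **Algorithm 1: SCR.** Input: horizon $T$, allowance $B\ge1$, policy $\pi_0$.
>
> Set $\pi=\pi_0$. For $n=1,2,4,\dots$, set $b=B$ and run the following trial $J^8$ times. Stop after round $T$.
>
> 1. **Draw.** Reset the meter. Draw independently and uniformly
> $$\sigma\in\{\tfrac1J,\tfrac2J,\dots,1\},\qquad \nu\in\{0,\tfrac1J,\dots,d+1\},\qquad u,k\in\{0,\dots,J\}.$$
> Put $\delta_\ell=J2^{-\sigma\ell}$ and $m_\ell=\lceil16\Lambda4^{\sigma\ell}\rceil$. Mark all cells of level at most $u$, and mark each deeper cell independently with probability $2^{-\nu}$. A cell is *selected* if it and all its ancestors are marked.
> 2. **Save.** Play $\pi$ for one phase.
> 3. **Search.** Make the root active. For $\ell=0,\dots,J$, use one phase to test every active cell of level $\ell$ with $m_\ell$ samples. For each complete test, let $\bar Z$ be the average of its $Z_t$. If $|\bar Z|>5\delta_\ell$, label the cell with the sign of $\bar Z$. Otherwise make its selected children active.
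> 4. **Validate.** Let $U_\ell$ be the set of points $x$ in labelled cells of level $\ell$ whose label differs from $\pi(x)$. Use one phase to test $U_k$ with $m_k$ samples, and let $V$ count the contexts of this phase in $U_k$. If the test is complete and its average of $-\pi(X_t)Z_t$ exceeds $2\delta_k$, flip $\pi$ on $U_k$ and set $G=\delta_kV/(2n)$. Otherwise set $G=0$.
> 5. **Reinvest.** Set $b\leftarrow b+nG$.
>
> **Budget rule.** As soon as $M>b$, the trial is *halted*. It plays $\pi$ for its remaining rounds, leaves $\pi$ unchanged and reports $G=0$.

Here $\sigma$ and $\nu$ are guesses of $\beta$ and $\kappa$. The search is optimistic in that it keeps refining a selected cell as long as either arm could be best somewhere in it. Wrong guesses do limited harm, since the meter caps their cost and validation protects $\pi$.

**Theorem 1.** *For every $B\ge1$, every $\pi_0$, every instance (smooth or not) and every $t\le T$, SCR satisfies*
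$$R^{\log}(t)\lesssim B+\sqrt t,\tag{4}$$
*with a logarithmic factor depending only on $d$ and $T$. Moreover, for every $\beta\in(0,1]$ and $\alpha\ge0$ with $\alpha\beta\le d$,*
$$\mathcal R_T(\beta,\alpha)\lesssim B+T^{\zeta}+T\,B^{-(\beta+d)/\kappa}.\tag{5}$$

*Sketch of Proof*: Whatever its guesses, a trial's exploration costs at most about $b+T^\zeta$. If $\pi$ is poor and the guesses are right, the trial is likely either to double the budget or to remove an inverse-logarithmic fraction of the loss of $\pi$. Neither can happen many times, so each epoch ends with a good policy. This in turn limits the budget that the next epoch can earn. The full proof is in Section 6. $\square$

Since $(\beta+d)/\kappa\ge1$, and $\zeta\ge1/2$ exactly when $\alpha\beta\le d/2$, we obtain the following.

**Corollary 1.** *With $B=\sqrt T$, SCR has $R^{\log}(T)\lesssim\sqrt T$, and $\mathcal R_T(\beta,\alpha)\lesssim T^\zeta$ whenever $\alpha\beta\le d/2$. For $d\ge2$, this covers the whole range $\alpha\beta\le1$.*

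**Remark 1.** SCR uses none of $\beta,\alpha,L,D,Q$. When $B$ is a power of $T$, restarting on doubling horizons preserves the exponents and removes the need to know $T$. The logarithmic factors are large and have not been optimized, so the results concern exponents rather than practical performance.

## 5 The Price of Adaptation

We now show that the trade-off in (5) is the right one. Table 1 summarizes the consequences for an algorithm that must be minimax optimal at some smoothness $\gamma$.

| Regime | Best regret exponent at $\beta<\gamma$ | Price of adaptation |
|---|---|---|
| $d\ge2$, $\alpha\gamma\le1$ | $\zeta(\beta)$ | none |
| $d=1$, $\alpha\gamma\le\frac12$ | $\zeta(\beta)$ | none |
| $d=1$, $\frac12<\alpha\gamma\le1$ | $\max\{\zeta(\beta),\,1-\zeta(\gamma)\frac{\beta+1}{\kappa(\beta)}\}$ | polynomial when the second term is larger |

*Table 1: Matching upper and lower bounds, up to logarithmic factors.*

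**Theorem 2 (Lower bound for any algorithm).** *Let $0<\beta\le\gamma\le1$ and $0\le\alpha\le1/\gamma$. There are $D_0,c_0>0$, depending only on $d,\alpha,\beta$, such that for $D\ge D_0$ and $B\ge1$, every algorithm with $\mathcal R_T(\gamma,\alpha)\le B$ satisfies*
$$\mathcal R_T(\beta,\alpha)\ge c_0\max\Big\{T^{\zeta(\beta)},\ T\,B^{-(\beta+d)/\kappa(\beta)}\Big\}.$$
*One can take $D_0=2^d(200\cdot2^d)^\alpha$.*

*Sketch of Proof*: The first term is the known minimax bound. For the second, we hide a bump in a smooth instance, as Gur et al. (2022) do. We match the gap of the smooth instance to the height of the bump, and choose both as a function of $B$. Details are in Appendix A. $\square$

For an algorithm, which may depend on $T$, define its rate function by $\theta(\beta)=\limsup_{T}\log\mathcal R_T(\beta,\alpha)/\log T$.

**Corollary 2 (All attainable rates).** *Fix $\gamma\le1$, $\alpha\le1/\gamma$ and $D\ge D_0$. For $\tau\in[\zeta(\gamma),1]$, let*
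$$\theta_\tau(\beta)=\max\Big\{\tau,\ \zeta(\beta),\ 1-\tau\frac{\beta+d}{\kappa(\beta)}\Big\},\qquad 0<\beta\le\gamma.$$
*SCR with $B=T^\tau$ has $\theta\le\theta_\tau$. Conversely, every algorithm has $\theta\ge\theta_\tau$ for $\tau=\theta(\gamma)$.*

*Proof*: The first claim is (5). For the second, $\theta(\beta)\ge\theta(\gamma)$ because the classes are nested. The other two terms follow from Theorem 2 with $B=T^{\tau'}$, on letting $\tau'\downarrow\tau$. $\square$

Two examples in dimension one illustrate the formula. For $\alpha=\gamma=1$, optimality on Lipschitz rewards forces the exponent $\max\{\frac1{2\beta+1},\frac{2-\beta}3\}$ at $\beta$. Adaptation is then free for $\beta\le\frac12$ and costly for $\frac12<\beta<1$. For $\alpha=10$, $\gamma=0.1$ and $\beta=0.05$, the exponent rises from $1/2$ to $37/44$.

## 6 Proof of the main theorem (Theorem 1)

Call a trial *accurate* if two conditions hold. First, the conclusions of Lemma 1 hold for all its tests, with $w=1$ in the search and $w=-\pi$ in the validation. Second, at all times and for every index $C$ in (3), $S_C$ is within $\sqrt{2\Lambda N_C}$ of the same sum with $g(X_t)$ in place of $Z_t$.

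The decision to explore depends only on the past and on $X_t$. By the Azuma–Hoeffding inequality, the second condition therefore fails with probability at most $2e^{-\Lambda}$ for each index and each value of $N_C\le T$. There are at most $2^{dJ+1}$ indices and at most as many tests. So, given the past, a trial is inaccurate with probability at most $8/T^3$. All trials are accurate with probability at least $1-8/T^2$.

We will use repeatedly that $\sqrt{2\Lambda/m_\ell}\le\delta_\ell$. An epoch starts only if $n\le T$, so there are at most $(J+1)J^8$ trials. One round raises $M$ by at most $J+2$, so that
$$M\le b+J+2\quad\text{at all times.}\tag{6}$$

### 6.1 Regret against the logging policy

**Lemma 2.** *An accurate trial lowers $\rho(\pi)$ by at least its reported gain $G$.*

*Proof*: If $\pi$ is unchanged, then $G=0$. Otherwise the decrease is $P(U_k)\,\mathbb E[-\pi g\mid U_k]$. By Lemma 1(a), the conditional mean is at least $\delta_k$. Since $V\ge m_k\ge16\Lambda$, Lemma 1(b) gives $P(U_k)\ge V/(2n)$. $\square$

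Let $\pi_s$ be the policy held in round $s$, and let $e_s$ indicate that round $s$ explores. Then
$$R^{\log}(t)=\mathbb E\sum_{s\le t}\Big[\rho(\pi_s)-\rho(\pi_0)+\tfrac12e_s\pi_s(X_s)g(X_s)\Big].$$
Suppose all trials are accurate, and consider one with budget $b$. By Lemma 2 and (2), $\rho(\pi_s)-\rho(\pi_0)\le-(b-B)/n\le0$ in each of its rounds.

If the trial explores by time $t$, its saving phase is over, so these terms sum to at most $-(b-B)$. By accuracy at the index $\star$ and by (6), its exploration terms sum to at most
$$\tfrac12\big(M_\star+2\sqrt{2\Lambda t}\big)\le\tfrac12(b+J+2)+\sqrt{2\Lambda t}.$$
Each trial thus contributes at most $\frac12(B+J+2)+\sqrt{2\Lambda t}$. Summing over trials, and adding $O(1)$ for the event that some trial is inaccurate, proves (4).

### 6.2 The meter

From now on, fix an instance in $\Theta(\beta,\alpha)$ with $\alpha\beta\le d$. We may assume that $T$ exceeds any given constant depending on the class. In particular, $J\ge\max\{2L,1/\beta\}$.

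Put $\varepsilon_\ell=4L2^{-\beta\ell}$ and $\ell^*=\lceil(\log_2T)/(2\beta+d)\rceil\le J$. Let $\Gamma$ be the sum of $|g(X_t)|$ over the exploration rounds of a trial so far. Let $\Gamma'$ be the part of this sum with $|g(X_t)|>\varepsilon_{\ell^*}$.

**Lemma 3.** *At all times in an accurate trial, $M\le(J+2)\Gamma$ and $\Gamma'\lesssim M+T^\zeta$.*

*Proof*: Let $\Gamma_C$ be the part of $\Gamma$ coming from the rounds counted by $N_C$. Accuracy gives $M_C\le\Gamma_C$. Each round is counted by $J+2$ indices, which proves the first claim.

For $1\le\ell\le\ell^*$, let $\mathcal C_\ell$ be the set of level-$\ell$ cells containing a point with $\varepsilon_\ell<|g|\le\varepsilon_{\ell-1}$. Since $\varepsilon_0>1$, these cells cover $\{|g|>\varepsilon_{\ell^*}\}$.

The function $g$ varies by at most $\varepsilon_\ell/2$ on a level-$\ell$ cell. On $C\in\mathcal C_\ell$, it therefore has constant sign and satisfies $\varepsilon_\ell/2<|g|\le3\varepsilon_\ell$. The margin and density conditions give
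$$|\mathcal C_\ell|\le QD2^{d\ell}(3\varepsilon_\ell)^\alpha.$$
For such a cell, accuracy, the constant sign and $N_C\le2\Gamma_C/\varepsilon_\ell$ give
$$\Gamma_C\le M_C+2\sqrt{2\Lambda N_C}\le M_C+4\sqrt{\Lambda\Gamma_C/\varepsilon_\ell}\le M_C+\frac{\Gamma_C}2+\frac{8\Lambda}{\varepsilon_\ell}.$$
Hence $\Gamma'\le2M+16\Lambda\sum_{\ell\le\ell^*}|\mathcal C_\ell|/\varepsilon_\ell$. The last term is $\lesssim2^{\kappa\ell^*}\lesssim T^\zeta$. $\square$

### 6.3 A trial with the right guesses

A cell of level $\ell$ is selected with probability $q_\ell=2^{-\nu(\ell-u)_+}$. Call the guesses *right* if $\beta-\frac1J<\sigma\le\beta$ and $\kappa\le\nu<\kappa+\frac1J$. Such grid points exist. For right guesses and $\ell\le J$,
$$2^{-\beta\ell}\le2^{-\sigma\ell}\le2\cdot2^{-\beta\ell},\qquad \tfrac12\,2^{-\kappa(\ell-u)_+}\le q_\ell\le2^{-\kappa(\ell-u)_+}.\tag{7}$$

In that case $g$ varies by at most $2L2^{-\beta\ell}\le\delta_\ell$ on a level-$\ell$ cell. If the trial is also accurate, the average $\bar Z$ of a complete test is within $2\delta_\ell$ of $g(x)$ for every $x$ in the cell. This has two consequences.

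- **(P1)** On a labelled cell of level $\ell$, $g$ has the sign of the label and $|g|>3\delta_\ell$.
- **(P2)** On a cell of level $\ell$ that is completely tested but not labelled, $|g|\le7\delta_\ell$. Hence $|g|\le14\delta_\ell$ on every active cell of level $\ell$. For the root, this holds because $\delta_0\ge1$.

**Lemma 4.** *There is a logarithmic factor $H\ge1$ with the following property. Condition on the past, on right guesses, and on a value of $u$ with $H2^{\kappa u}\le b$. Then there is an event of probability at least $7/8$, determined by the marks and the contexts of the search, on which an accurate trial is not halted.*

*Proof*: Let $\bar\Gamma$ be the sum of $|g(X_t)|\mathbb 1\{|g(X_t)|\le14\delta_\ell\}$ over all levels $\ell$, all selected cells of level $\ell$, and the first $m_\ell$ contexts falling in each such cell during search phase $\ell$. Each cell has mass at least $2^{-d\ell}/Q$. So (1) and (7) give
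$$\mathbb E\bar\Gamma\le\sum_{\ell=0}^Jq_\ell\,m_\ell\,Q2^{d\ell}D(14\delta_\ell)^{1+\alpha}\lesssim\sum_{\ell=0}^Jq_\ell2^{\kappa\ell}\lesssim2^{\kappa u}.$$
Choose $H$ so that $48(J+2)\mathbb E\bar\Gamma\le H2^{\kappa u}$. By Markov's inequality, $6(J+2)\bar\Gamma\le b$ with probability at least $7/8$.

In an accurate trial, (P2) shows that the search contributes at most $\bar\Gamma$ to $\Gamma$, and that validation contributes at most $14\delta_km_k$. Validation explores only if some cell of level $k$ was labelled. By (P1), the test of that cell already contributed at least $3\delta_km_k$. Thus $\Gamma\le6\bar\Gamma$. On the event above, Lemma 3 gives $M\le b$ throughout the trial. $\square$

If $B<H$, then $TB^{-(\beta+d)/\kappa}\gtrsim T$ and (5) is trivial. We therefore assume $B\ge H$. Define
$$\eta(n)=n^{\zeta-1}+B^{-(\beta+d)/\kappa}.$$

**Lemma 5.** *There are a logarithmic factor $\Psi\ge1$ and a constant $c_d>0$ with the following property. Suppose a trial of epoch $n$ ends by round $T$ and starts with $\rho:=\rho(\pi)\ge\Psi\eta(n)$. Then, given the past, with probability at least $c_dJ^{-4}$,*
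$$G\ge\min\Big\{\frac{\rho}{448J^2},\ \frac bn\Big\}.\tag{8}$$

*Proof*: No factor hidden by $\lesssim$ below depends on $\Psi$, which we enlarge finitely many times. Condition on right guesses, and on $u$ being the largest element of $\{0,\dots,J\}$ with $H2^{\kappa u}\le b$.

If $u<J$, maximality gives $2^{\kappa u}\gtrsim b\ge B$. By (7) and $\kappa\le\beta+d$, every level $\ell$ with $u<\ell\le J$ then satisfies
$$\frac{\delta_\ell2^{-d\ell}}{q_\ell}\lesssim2^{-(\beta+d)\ell+\kappa(\ell-u)}\le2^{-(\beta+d)u}\lesssim\eta(n).\tag{9}$$

*Step 1: locating the loss.* Let $\bar\ell$ be the largest level with $n2^{-d\bar\ell}\ge2Qm_{\bar\ell}$. If there is none, then $n\lesssim1$ and $\eta(n)\gtrsim1$, which contradicts $\Psi\eta(n)\le\rho\le1$ for large $\Psi$. Since $n\le T$, we have $\bar\ell<J$. The definition of $\bar\ell$ and (7) give
$$2^{(2\beta+d)\bar\ell}\le n\lesssim2^{(2\beta+d)\bar\ell}.\tag{10}$$
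By Lemma 1(c), all search tests at levels up to $\bar\ell$ are complete in an accurate trial that is not halted.

By (1) and (10), the points with $|g|\le7\delta_{\bar\ell}$ contribute $\lesssim n^{\zeta-1}$ to $\rho$. For large $\Psi$, this is at most $\rho/2$. Since $7\delta_0>1$ and $\delta_{j-1}\le2\delta_j$, there is a level $1\le j\le\bar\ell$ such that
$$F=\{\pi g<0,\ 7\delta_j<|g|\le7\delta_{j-1}\}\quad\text{satisfies}\quad\delta_jP(F)\ge\frac\rho{28J}.\tag{11}$$

*Step 2: the selected cells capture their share of $F$.* Let $F'$ be the part of $F$ lying in selected cells of level $j$. Then $\mathbb EP(F')=q_jP(F)$. We bound the variance by the usual second-moment computation for percolation on a tree (see Lyons, 1992).

Two level-$j$ cells whose deepest common ancestor has level $\ell$ are both selected with probability $q_j^2/q_\ell$. Their selection indicators are uncorrelated if $\ell\le u$. Therefore
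$$\frac{\operatorname{Var}P(F')}{(q_jP(F))^2}\le\sum_{\ell=u+1}^j\ \sum_{C\text{ of level }\ell}\frac{P(F\cap C)^2}{q_\ell P(F)^2}\le\sum_{\ell=u+1}^j\frac{Q2^{-d\ell}}{q_\ell P(F)}\lesssim\frac{\eta(n)}\rho.$$
The last step uses (11), $\delta_j\le\delta_\ell$ and (9). For large $\Psi$, the ratio is at most $1/32$. By Chebyshev's inequality, $P(F')\ge q_jP(F)/2$ with probability at least $7/8$.

*Step 3: the search labels them.* Suppose that this event and the event of Lemma 4 hold, and that the trial is accurate. Let $x\in F'$. The cells containing $x$ at levels up to $j$ are all selected. Either one of them is labelled before level $j$, or the level-$j$ cell is active. In the second case it is labelled, by (P2) and $|g(x)|>7\delta_j$. By (P1), the label differs from $\pi(x)$.

Thus $F'\subseteq U_0\cup\dots\cup U_j$. Suppose also that $k$ is the first index maximizing $P(U_\ell)$ over $\ell\le j$. Then
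$$P(U_k)\ge\frac{q_jP(F)}{2(J+1)}\ge\frac{q_j\rho}{112J^2\delta_j}.\tag{12}$$

*Step 4: validation succeeds.* We claim that $nq_j\eta(n)\gtrsim m_j\delta_j$. If $j>u$, this follows from (9) and $n2^{-dj}\ge m_j$. If $j\le u$, then $q_j=1$, and (10) gives
$$n\eta(n)\ge n^\zeta\ge2^{\kappa j}\ge2^{\beta j}\gtrsim m_j\delta_j.$$
For large $\Psi$, the claim and (12) yield $nP(U_k)\ge2m_j\ge2m_k$. By Lemma 1(c), $V\ge nP(U_k)/2$, so the test is complete.

By (P1), $-\pi g>3\delta_k$ on $U_k$, so the validation average exceeds $2\delta_k$. Since $\delta_k\ge\delta_j$,
$$G\ge\frac{\delta_kP(U_k)}4\ge\frac{q_j\rho}{448J^2}.$$
If $j\le u$, this is the first term of (8). If $j>u$, then (7) and (10) give $q_j\ge\frac122^{\kappa u}2^{-\kappa j}\gtrsim bn^{-\zeta}$. Since $\rho\ge\Psi n^{\zeta-1}$, we get $G\ge b/n$ for large $\Psi$.

*Step 5: the probability.* The required triple $(\sigma,\nu,u)$ is drawn with probability $1/[J((d+1)J+1)(J+1)]$. Given this draw, the events of Lemma 4 and Step 2 hold together with probability at least $3/4$. The index $k$ is independent of the search, so it takes the required value with probability $1/(J+1)$. Subtracting $8/T^3$ for inaccuracy leaves at least $c_dJ^{-4}$ when $T$ is large. $\square$

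### 6.4 Regret against the optimal policy

Consider an epoch $n$ that ends by round $T$. Call one of its trials *successful* if it starts with $\rho(\pi)<\Psi\eta(n)$ or satisfies (8). By Lemma 5, the number of successes stochastically dominates a binomial variable with parameters $J^8$ and $c_dJ^{-4}$. For large $T$, it exceeds $450J^3$ with probability at least $1-T^{-2}$.

Let $\mathcal E$ be the event that this happens in every finished epoch and that all trials are accurate. Then $\mathbb P(\mathcal E^c)\le(J+9)/T^2$.

We show that on $\mathcal E$, every finished epoch ends with $\rho(\pi)<\Psi\eta(n)$. Suppose not. By Lemma 2, $\rho(\pi)\ge\Psi\eta(n)\ge1/T$ throughout the epoch, so every success satisfies (8). There are two kinds of success.

- A success with $G\ge\rho/(448J^2)$ multiplies $\rho(\pi)$ by at most $1-1/(448J^2)$. There are at most $448J^2\ln T\le448J^3$ of these.
- A success with $G\ge b/n$ at least doubles $b$. Lemma 2 gives $B\le b\le B+n$, so there are at most $J+1$ of these.

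The total is at most $450J^3$, a contradiction.

On $\mathcal E$, epoch $n$ therefore starts with $\rho(\pi)\le\Psi\eta(n/2)\le2\Psi\eta(n)$. For $n=1$, the final bound holds because $\eta(1)\ge1$. By Lemma 2 and (2), throughout the epoch,
$$\rho(\pi)\le2\Psi\eta(n),\qquad b\le B+2\Psi n\eta(n).\tag{13}$$

Finally, separate the loss of the pessimistic policy, exploration at large gaps, and exploration at small gaps. Using (1) for the last part,
$$R(T)\le\mathbb E\sum_{t\le T}\rho(\pi_t)+\mathbb E\sum_{\text{trials}}\Gamma'+TD\varepsilon_{\ell^*}^{1+\alpha}.$$
The last term is $\lesssim T^\zeta$, and the event $\mathcal E^c$ contributes $O(1)$. On $\mathcal E$, by (6), (13) and Lemma 3, each trial contributes
$$\lesssim n\eta(n)+B+T^\zeta\le B+2T^\zeta+TB^{-(\beta+d)/\kappa}.$$
There are at most $(J+1)J^8$ trials, which proves (5). $\square$

## 7 Conclusions

We determined the regret exponents attainable in two-armed contextual bandits when a Hölder exponent $\beta\le1$ is unknown. No self-similarity assumption is needed for minimax rates in dimension two or higher. In dimension one, a single parameter, the initial allowance, traces out every optimal trade-off. The upper bound comes from letting certified gains finance further exploration.

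Our analysis covers two arms and exponents at most one. Smoother rewards call for local polynomial estimates (Hu et al., 2022) and would need a different meter. That case, and the exact logarithmic cost of adaptation, are not settled here.

## Appendix A: Omitted Proofs

### Proof of Theorem 2

All instances below have uniform contexts and Bernoulli rewards, with $f_{-1}=\frac12$ and $f_{+1}=\frac12+g$, where $|g|\le\frac14$. For means $p,p'\in[\frac14,\frac34]$, the Kullback–Leibler divergence between Bernoulli laws is at most $6(p-p')^2$. We write $\kappa=\kappa(\beta)$ and $\zeta=\zeta(\beta)$.

Let $c=2^{-d}/200$ and $D_0=2^dc^{-\alpha}$. For $h\in(0,1]$, put $\Delta=ch^\beta$ and $r=h^{\alpha\beta/d}\in[h,1]$. The cube $[0,r]^d$ contains $I=\lfloor r/h\rfloor^d$ disjoint open cubes $C_1,\dots,C_I$ of side $h$, and
$$2^{-d}h^{\alpha\beta-d}\le I\le h^{\alpha\beta-d}.$$
Define
$$s_i(x)=\frac4h\operatorname{dist}_\infty(x,\mathbb R^d\setminus C_i)\in[0,2].$$
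The *core* $\{s_i\ge\frac32\}$ has volume $v=(h/4)^d$. The points of $C_i$ at which $s_i$ lies in a given interval of length $2w$ have volume at most $dwh^d$.

**The first term.** This is the construction of Rigollet and Zeevi (2010), included for completeness. Take $h=T^{-1/(2\beta+d)}$ and
$$g_\omega=\Delta\sum_i\omega_i(s_i/2)^\beta,\qquad\omega\in\{\pm1\}^I.$$
These functions are $\beta$-Hölder with constant $4c\le L$. Since $1/\beta\ge\alpha$,
$$P(0<|g_\omega|\le z)\le dIh^d\min\{1,z/\Delta\}^{1/\beta}\le d\,h^{\alpha\beta}(z/\Delta)^\alpha\le D_0z^\alpha.$$
So these instances belong to $\Theta(\beta,\alpha)$.

Flipping $\omega_i$ changes the law of the history by a divergence of at most $24Th^d\Delta^2=24c^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. The context $X_t$ is independent of the earlier history. Averaged over $\omega$, the learner therefore errs with probability at least $\frac14$ whenever $X_t$ is in a core, where $|g_\omega|\ge\Delta/2$. The average regret is at least $TIv\Delta/8$, which is at least a constant times $Th^{\beta(1+\alpha)}=T^\zeta$.

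**The second term.** Take $h=B^{-1/\kappa}$, let $\psi(y)=\operatorname{sign}(y)|y|^\beta$, and define
$$g_0(x)=-\Delta-c\,(\|x\|_\infty-r)_+^\gamma,\qquad g_i=g_0+\Delta\big(1+\psi(s_i-1)\big).$$

The function $g_0$ is $\gamma$-Hölder with constant $c$. The set $\{|g_0|\le z\}$ is empty for $z<\Delta$. For $\Delta\le z\le c$, its volume is at most
$$\big(r+(z/c)^{1/\gamma}\big)^d\le2^d(z/c)^\alpha=D_0z^\alpha,$$
because $r=(\Delta/c)^{\alpha/d}$ and $1/\gamma\ge\alpha/d$. For $z>c$, we have $D_0z^\alpha\ge1$. Hence $g_0$ defines an instance of $\Theta(\gamma,\alpha)$.

The function $g_i$ equals $g_0$ outside $C_i$ and equals $\Delta\psi(s_i-1)$ inside. Since $\psi$ is $\beta$-Hölder with constant $2$, $g_i$ is $\beta$-Hölder with constant $9c\le L$. For $z\ge\Delta$, the sets $\{|g_i|\le z\}$ and $\{|g_0|\le z\}$ coincide. For $z<\Delta$, the first has volume at most $dh^d(z/\Delta)^{1/\beta}\le D_0z^\alpha$. Hence $g_i$ defines an instance of $\Theta(\beta,\alpha)$. On the core of $C_i$, we have $g_i\ge\Delta/2$.

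Let $N_i$ count the pulls of arm $+1$ with context in $C_i$. Under $g_0$, each such pull costs $\Delta$, and the regret is at most $B=h^{-\kappa}$. So some $i$ satisfies
$$\mathbb E_0N_i\le\frac B{\Delta I}\le\frac{2^dc}{\Delta^2}.$$
For this $i$, we have $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le24\Delta^2\,\mathbb E_0N_i\le\frac18$. The total variation distance is thus at most $\frac14$.

Suppose first that $Tv\ge16\cdot2^dc/\Delta^2$, which implies $Tv\ge16$. Let $\mathcal A$ be the event that at least $Tv/2$ contexts fall in the core of $C_i$ and that $N_i\le Tv/4$. Chebyshev's and Markov's inequalities give $\mathbb P_0(\mathcal A)\ge\frac12$, so $\mathbb P_i(\mathcal A)\ge\frac14$. On $\mathcal A$, arm $-1$ is played at least $Tv/4$ times in the core. The regret under $g_i$ is therefore at least $Tv\Delta/32$, a constant times
$$Th^{\beta+d}=TB^{-(\beta+d)/\kappa}.$$

Otherwise, $Th^{2\beta+d}$ is bounded by a constant. Then $Th^{\beta+d}$ is at most a constant times $T^{\beta/(2\beta+d)}\le T^\zeta$, and the first term already gives the claim. $\square$
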